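# Benign Overfitting Beyond the Kernel Regime: Minimum-Norm ReLU Networks Build Their Own Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that fits a noisy training set exactly has memorized the noise, yet it may still predict the clean labels. For ReLU networks that learn features, existing proofs of this behavior use special data models whose dimension $d$ is at least of the order of the sample size $n$. We prove it for two-layer ReLU networks with Gaussian inputs throughout the range $d\ll n\ll d^2$, up to logarithmic factors. The target can be any bounded function that a network of moderate norm approximates, including targets that no kernel method learns at this sample size. Under random label flips of any fixed rate $0<p<1/2$, the minimum-norm interpolant and the maximum-margin classifier both have vanishing clean error. The same holds for regularization by distance to initialization, however weak, and we determine the fraction of the noise that is memorized at each strength. The proof finds the exact asymptotic norm needed for memorization, using disorder chaos, and matches it with a contraction inequality that loses no constant factor.

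## 1 Introduction

Over-parameterized networks can fit mislabeled examples, and a basic question is what this costs on clean test data. Hu, Li and Yu (2020) analyzed two ways of limiting the cost. One penalizes the distance to initialization (RDI). The other gives each training example an auxiliary variable that absorbs its noise (AUX). They proved clean generalization bounds in the neural tangent kernel (NTK) regime, and left open why such methods succeed outside it.

Outside that regime, a strong enough penalty prevents memorization, and standard norm-based bounds then apply. The hard case is a weak or vanishing penalty. The network then spends almost all of its norm on noise, and bounds that hold up to a constant factor cannot show that its error vanishes.

We settle this case for two-layer ReLU networks with Gaussian inputs and $d\ll n\ll d^2$:

1. **The network builds its own auxiliary variables.** It can add any well-spread vector $v$ to its training outputs at a norm cost of $(1+o(1))\|v\|/W$. Here $W\asymp\sqrt d$ is the expected maximum of an explicit Gaussian process (Theorem 4.1).
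2. **Memorization does not affect test predictions.** Along the RDI path, the training outputs equal the regression function plus an explicit fraction $s\in[0,1]$ of the noise. The test outputs converge to the regression function for every $s$, including exact interpolation (Theorem 5.1). The maximum-margin classifier is also consistent (Theorem 5.2).

For example, let the clean label be $\operatorname{sgn}(x_jx_k)$ for two unknown coordinates, let $n=d^{1.1}$, and flip each label with probability $0.4$. The minimum-norm network fits all the corrupted labels, and its clean error tends to zero.

These results concern global minimizers and near-minimizers. We do not prove that gradient descent finds them.

## 2 Related Work

Benign overfitting is well understood for linear regression (Bartlett et al., 2020) and for high-dimensional kernel and NTK models (Ghorbani et al., 2021; Montanari and Zhong, 2022). Recent analyses of gradient descent on noisy data by Zhou et al. (2026) and Boncoraglio and Zdeborová (2026) also work in the kernel regime.

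For networks that learn features, benign overfitting has been proved for cluster and signal-plus-noise models (Frei et al., 2022, 2023; Cao et al., 2022; Xu et al., 2024). These proofs rely on nearly orthogonal training data. To our knowledge, the weakest dimension requirement in this line is $d=\Omega(n)$, for leaky ReLU networks and a linear signal (Karhadkar et al., 2024). Kornowski et al. (2023) show that overfitting is tempered for $d=1$ and benign for $d\gg n$, and they explore intermediate dimensions experimentally. Joshi et al. (2024) show that univariate minimum-norm ReLU regression is inconsistent. With quadratic activation the problem becomes nuclear-norm minimization, which Erba et al. (2025) study for $n\asymp d^2$. We know of no earlier consistency theorem for minimum-norm ReLU interpolation of noisy labels with $n\gg d$.

Bubeck et al. (2020) determine the weight needed for memorization up to logarithmic factors. Daniely and Granot (2024) bound the sample complexity of two-layer networks near initialization to the same precision. Our argument needs the leading constants to match. Chizat and Bach (2020) identify the maximum-margin network as the limit of infinite-width gradient flow, under regularity and convergence assumptions.

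Several earlier ideas enter the proof. Matching a norm bound with a sharp uniform convergence bound is the strategy of Koehler et al. (2021) and Wang et al. (2022). Their Gaussian comparison tools require Gaussian features, which ReLU neurons are not. Our chaos estimate adapts the method of Chatterjee (2009a), which uses an interpolation of Latała. Orthogonal near-maximizers were used to strengthen concentration in spin glasses by Subag (2018) and Huang and Sellke (2023). Our contraction lemma is a variant of the argument in Ledoux and Talagrand (1991).

## 3 Preliminaries

**Notation.** Limits are taken as $d\to\infty$, and all objects except the noise level may depend on $d$. "W.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability. The constants $C,c_0>0$ depend at most on the noise level. Put $L=\log d$.

We write $\|\cdot\|$ for the Euclidean or spectral norm. Population and sample averages are $P$ and $P_n$, and $\|f\|_n^2=P_nf^2$. The function $\bar f$ is $f$ clipped to $[-1,1]$. For $c\in\mathbb R^n$, the vector $c_I$ keeps the coordinates in $I$ and sets the others to zero.

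### 3.1 Recap of Two-Layer Networks

The network has width $m$, and all of its parameters $\theta=(a_j,w_j,b_j)_{j\le m}$ are trained:
$$f(\theta,x)=\sum_{j=1}^m a_j(w_j\cdot x+b_j)_+ .$$
Its *path norm* is $\sum_j|a_j|\,\|(w_j,b_j)\|$. This is at most $\frac12\|\theta\|^2$, with equality after rescaling each neuron. Let $\mathcal F(B)$ be the set of functions computed by networks of any finite width with path norm at most $B$. By Carathéodory's theorem, the values of any $f\in\mathcal F(B)$ at $n$ points are also attained by a network with $n+1$ neurons and $\frac12\|\theta\|^2\le B$.

### 3.2 Setting: Learning from Noisily Labeled Data

We observe $n$ independent copies of $(x,\tilde y)$. Let $g(x)=\mathbb E[\tilde y\mid x]$ and $\xi=\tilde y-g(x)$. We assume the following.

- **(A1) Data.** $x\sim N(0,I_d)$, $|\tilde y|\le1$, and $\mathbb E[\xi^2\mid x]=\sigma^2$ for a constant $\sigma>0$.
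- **(A2) Sample size.** $dL^{12}\le n\le d^2/L^{12}$.
- **(A3) Target.** Some $f_0\in\mathcal F(B_0)$ satisfies $\|f_0-g\|_{L^2}\to0$, where $B_0=o(\sqrt{n/d}\,/L^5)$.
- **(A4) Network.** $m\ge n+1$ and $\|\theta(0)\|^2=o(\sqrt{n/d})$.

Assumption (A3) covers every $g(x)=g_0(Ux)$ in which $U$ has a fixed number of orthonormal rows and $g_0$ is a fixed bounded measurable function. Indeed, ReLU networks are dense in $L^2$ of a Gaussian measure, so $B_0$ may grow arbitrarily slowly. Sparse parities and intersections of a fixed number of halfspaces are examples. Assumption (A4) includes the mean-field scale $\|\theta(0)\|=O(1)$, and also ordinary weight decay, where $\theta(0)=0$.

**Binary classification.** Suppose that a clean label $y(x)\in\{\pm1\}$ is flipped independently with probability $p\in(0,\frac12)$. Then (A1) holds with $g=(1-2p)y$ and $\sigma^2=4p(1-p)$.

## 4 Regularization Methods and the Price of Memorization

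For $\lambda>0$, let $\hat\theta_\lambda$ be any minimizer of the RDI objective
$$\frac12\sum_{i=1}^n\big(f(\theta,x_i)-\tilde y_i\big)^2+\frac{\lambda^2}2\|\theta-\theta(0)\|^2. \tag{1}$$
For $\lambda=0$, let $\hat\theta_0$ be any interpolating parameter closest to $\theta(0)$.

This definition also covers the AUX solution closest to its initialization. Minimizing $\|\theta-\theta(0)\|^2+\|z\|^2$ subject to $f(\theta,x_i)+\lambda z_i=\tilde y_i$ gives the same problem after eliminating $z$.

For $\omega=(w,b)$ in the unit sphere $\mathbb S^d$, let $\psi_\omega$ be the neuron $(w\cdot x+b)_+$ minus its $L^2$ projection onto affine functions. Let $G$ be the centered Gaussian process with covariance $P[\psi_\omega\psi_{\omega'}]$. Define
$$W=W_d=\mathbb E\sup_\omega|G(\omega)|,\qquad \Gamma=\sqrt n/W .$$
Lemma A.2 shows that $W\asymp\sqrt d$, so $\Gamma\asymp\sqrt{n/d}$.

**Theorem 4.1 (Price of memorization).** *Let the inputs be standard Gaussian and assume (A2). W.h.p., for every $v\in\mathbb R^n$ there is a network with $f(x_i)=v_i$ for all $i$ and path norm at most*
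$$(1+o(1))\frac{\|v\|}W+CL^{9/2}\|v\|_\infty .$$

*Proof sketch.* The full proof is in Appendix B. By duality, we must show that every well-spread unit vector $c$ has correlation at least $(1-o(1))W$ with some neuron. For a fixed $c$, ordinary concentration gives a failure probability $e^{-\Omega(d)}$, which is too large for a union bound in $\mathbb R^n$. We show that, once the affine part is removed, there are $\Omega(d)$ mutually orthogonal neurons that are all nearly optimal. Averaging them improves the failure probability to $e^{-\Omega(d^2)}$. ∎

The cost is Euclidean in $v$, as it is for the auxiliary variables of AUX. Those variables are discarded at test time, whereas the memorizing neurons stay in the network. The next section shows that they do no harm there.

## 5 Generalization Guarantee on Clean Data Distribution

The proofs for this section are in Appendix C.

**Theorem 5.1 (The whole regularization path).** *Assume (A1)–(A4). Let $\lambda\ge0$ satisfy $\lambda^2(1+B_0+\|\theta(0)\|^2)=o(n)$, and put*
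$$f=f(\hat\theta_\lambda,\cdot),\qquad s=\Big(1-\frac{\lambda^2}{\sigma W\sqrt n}\Big)_+ .$$
*Then the following hold in probability.*

1. *On test data, $\|\bar f-g\|_{L^2}\to0$, and $P(|f-g|>\varepsilon)\to0$ for every $\varepsilon>0$.*
2. *On training data, $\|f-(g+s\xi)\|_n\to0$.*
3. *The distance to initialization satisfies $\frac12\|\hat\theta_\lambda-\theta(0)\|^2=(s\sigma+o(1))\Gamma$.*

*Proof sketch.* Theorem 4.1 shows that a fraction $s$ of the noise can be fitted with path norm $(s\sigma+o(1))\Gamma$. A contraction inequality with constant one shows that no smaller norm suffices, so the solution attains near-equality in that inequality.

Near-equality forces the test outputs to stay essentially in $[-1,1]$. Conditionally on $o(n/d)$ linear projections, however, these outputs are nearly Gaussian. Their conditional variance must therefore vanish, which places the test function close to a family of $e^{o(n)}$ functions. A second use of the contraction inequality identifies it as $g$. ∎

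**Remark 5.1.** The proof only uses that the objective, or the squared distance when $\lambda=0$, is within a factor $1+o(1)$ of its minimum.

**Remark 5.2.** Kernel methods cannot match this guarantee. The $\binom d2$ targets $\operatorname{sgn}(x_jx_k)$ are orthonormal. A kernel predictor lies in an $n$-dimensional space that does not depend on the labels. By Bessel's inequality, this space captures on average at most a fraction $n/\binom d2\to0$ of a target's squared norm. Theorem 5.1 applies to all of these targets.

**Theorem 5.2 (Binary classification).** *Consider label flips of fixed rate $p\in(0,\frac12)$, and assume (A1)–(A4). Let $f$ be either the network of Theorem 5.1 or a maximum-margin network, that is, a minimizer of $\|\theta\|$ subject to $\tilde y_if(\theta,x_i)\ge1$ for all $i$. Then*
$$\Pr_x[\operatorname{sgn}f(x)\ne y(x)]\to0\quad\text{in probability.}$$

## 6 Conclusion

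For $d\ll n\ll d^2$, a minimum-norm ReLU network learns nonlinear features and memorizes label noise without asymptotic loss in accuracy. The regularization strength decides how much noise is memorized, but it does not change the limiting predictor. Our analysis gives no convergence rate, and it uses isotropic Gaussian inputs and constant noise variance. Larger sample sizes, deeper networks and the dynamics of gradient descent remain open.

## Appendix A: Gaussian Tools

We use symmetrization, Rademacher contraction, VC covering bounds, singular value bounds for Gaussian matrices, and the inequalities of Dudley, Sudakov, Sudakov–Fernique and McDiarmid (Ledoux and Talagrand, 1991; Vershynin, 2018). We also use three facts about a standard Gaussian vector $X$.

- **(F1)** If $F$ is $\Lambda$-Lipschitz, each tail of $F(X)-\mathbb EF(X)$ at level $t$ is at most $e^{-t^2/(2\Lambda^2)}$.
- **(F2)** Let $X^\rho$ be a $\rho$-correlated copy of $X$, and let $F_j$ be the Hermite components of $F$. Then $\mathbb EF(X)\tilde F(X^\rho)=\sum_j\rho^j\langle F_j,\tilde F_j\rangle$. For functions with square-integrable gradients, the derivative in $\rho$ is $\mathbb E\langle\nabla F(X),\nabla\tilde F(X^\rho)\rangle$.
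- **(F3)** (Chatterjee, 2009b, Theorem 2.2.) Let $F$ be $C^2$ and $\Lambda$-Lipschitz, with $v=\operatorname{Var}F(X)>0$. The total variation distance from $F(X)$ to the Gaussian with the same mean and variance is at most $2\sqrt5\,\Lambda(\mathbb E\|\nabla^2F\|^4)^{1/4}/v$.

**Lemma A.1.** *Let $(x_i,r_i)$ be independent pairs with $x_i\sim N(0,I_d)$ and $|r_i|\le\tau_i$, where the $\tau_i$ are deterministic and $\sum_i\tau_i^2\le16$. Let*
$$Z(\omega)=\sum_i\big(r_i\psi_\omega(x_i)-\mathbb Er_i\psi_\omega(x_i)\big),$$
*and let $Z^G$ be the centered Gaussian process with the same covariance.*

*(a) For $0<\eta\le1$, both processes satisfy*
$$\mathbb E\sup_{\|\omega-\omega'\|\le\eta}|Z(\omega)-Z(\omega')|\le C\eta\sqrt{d\log(3/\eta)}.$$

*(b) If $\max_i\tau_i=o(d^{-1/2})$, then $\mathbb E\sup_TZ=\mathbb E\sup_TZ^G+o(\sqrt d)$ for every closed $T\subseteq\mathbb S^d$. The same holds for $|Z|$ and $|Z^G|$. The error bound depends only on $d$ and $\max_i\tau_i$.*

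*Proof.* The subgaussian norm of $\psi_\omega(x)$ is at most $C$, and that of $\psi_\omega(x)-\psi_{\omega'}(x)$ is at most $C\|\omega-\omega'\|$. Dudley's inequality gives (a).

For (b), fix $\eta$ and put $\beta=\sqrt d/\eta$. Replace the supremum by $\Phi(z)=\beta^{-1}\log\sum_\omega e^{\beta z_\omega}$, where the sum runs over an $\eta$-net of $T$. For absolute values, include both signs. By (a), this changes each expectation by at most $C\eta\log(3/\eta)\sqrt d$.

Replace the summands of $Z$ by Gaussian ones, one at a time. Let $z$ be either version of the $i$-th summand, and let $y$ be the sum of the others. Write $\langle\cdot\rangle_t$ for the average with weights proportional to $e^{\beta(y_\omega+tz_\omega)}$. For $0\le t\le1$, Jensen's inequality gives
$$\Big|\frac{d^3}{dt^3}\Phi(y+tz)\Big|\le8\beta^2\langle|z|^3\rangle_t\le8\beta^2\langle|z|^3e^{\beta|z|}\rangle_0\,\langle e^{\beta|z|}\rangle_0 .$$
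The weights at $t=0$ are independent of $z$. Each $z_\omega$ has subgaussian norm at most $C\tau_i$, and $\beta\tau_i\le1$ for large $d$. By Cauchy–Schwarz, the right side has expectation at most $C\beta^2\tau_i^3$.

The first- and second-order Taylor terms of the two versions have equal expectations. The total replacement error is therefore at most $C\beta^2\sum_i\tau_i^3=o(\sqrt d)$. Let $d\to\infty$ and then $\eta\to0$. ∎

**Lemma A.2.** *We have $c_0\sqrt d\le W\le C\sqrt d$. Moreover, some $b\in[-1,1]$ satisfies*
$$\mathbb E\sup_{u\in\mathbb S^{d-1}}G\big(\sqrt{1-b^2}\,u,\,b\big)\ge W-o(\sqrt d).$$

*Proof.* Dudley's inequality gives the upper bound. For $b=0$ we have $\psi_\omega(x)=\frac12(|u\cdot x|-\sqrt{2/\pi})$, whose Hermite expansion starts at degree two. Two such functions thus have correlation at most $(u\cdot u')^2$. There are $e^{c_0d}$ unit vectors with pairwise $|u\cdot u'|\le\frac12$, so Sudakov's inequality gives the lower bound.

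Restrict $\arcsin b$ to a grid of spacing $1/d$. By the bound in Lemma A.1(a), which holds equally for $G$, this changes $W$ by $o(1)$. For each of the $O(d)$ grid values and each sign, the supremum over $u$ is $1$-subgaussian about its mean. Hence $W$ exceeds the largest of these means by at most $C\sqrt{\log d}$. The two signs have equal means. ∎

Fix this $b$. For $\omega=(\sqrt{1-b^2}\,u,b)$ we have $\psi_\omega(x)=\psi(u\cdot x)$, where
$$\psi(t)=\big(\sqrt{1-b^2}\,t+b\big)_+-a_0-a_1t,\qquad 0\le a_1\le1. \tag{2}$$
Here $|\psi'|\le1$, and both $\psi$ and $\psi'$ have Gaussian mean zero.

## Appendix B: Missing Proofs in Section 4

Let $X$ be the matrix with rows $x_i$. For $c\in\mathbb R^n$ define
$$h(c)=\sup_{(w,b)\in\mathbb S^d}\Big|\sum_ic_i(w\cdot x_i+b)_+\Big|,\qquad H_X(u)=\sum_ic_i\psi(u\cdot x_i),$$
$$S_K(c)=\max_{u_1,\dots,u_K\text{ orthonormal}}\frac1K\sum_{a=1}^KH_X(u_a).$$
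For orthonormal $u_a$, the map $x\mapsto\frac1K\sum_a\psi(u_a\cdot x)$ is $K^{-1/2}$-Lipschitz. Consequently,
$$S_K(c)\text{ is }\|c\|/\sqrt K\text{-Lipschitz in }X\text{ for the Frobenius norm.} \tag{3}$$

We first prove three lemmas.

**Lemma B.1 (Many orthogonal near-maximizers).** *For each $\delta>0$ there is $\kappa>0$ with the following property. Let $\tau=o(d^{-1/2})$ and $K=\lfloor\kappa d\rfloor$. For all large $d$, every unit vector $c$ with $\|c\|_\infty\le\tau$ satisfies $\mathbb ES_K(c)\ge W-\delta\sqrt d$.*

*Proof.* By Lemmas A.1(b) and A.2, $\mathbb E\max H_X\ge W-o(\sqrt d)$. Fix a small $\eta\le1/64$ and put $\beta=1/\eta$. Let $p_X(u)\propto\exp(\beta\sqrt d\,H_X(u))$ be a density with respect to the uniform probability on $\mathbb S^{d-1}$.

Given $\rho$-correlated matrices $X,X'$, draw $u\sim p_X$ and $u'\sim p_{X'}$ independently. Put $R=u\cdot u'$, and write $\mathbb E_\rho$ for the expectation over all of this randomness.

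*Step 1: the overlap is small when $\rho$ is small.* Differentiating in the matrix arguments gives
$$\langle\nabla H_X(u),\nabla H_{X'}(u')\rangle=(u\cdot u')\,Q(u,u'),\qquad Q(u,u')=\sum_ic_i^2\psi'(u\cdot x_i)\psi'(u'\cdot x_i').$$
We always have $|Q|\le1$. Since $\psi'$ has mean zero, (F2) gives $|\mathbb EQ(u,u')|\le|u\cdot u'|$ for fixed $u,u'$.

Each product in $Q$ is a bounded combination of a constant and indicators of halfspaces or intersections of two halfspaces. These classes have VC dimension $O(d)$. Symmetrization and Dudley's inequality give
$$\mathbb E\sup|Q-\mathbb EQ|\le C\Big(d\sum_ic_i^4\Big)^{1/2}\le C\tau\sqrt d .$$
By McDiarmid's inequality, outside an event of probability $e^{-2d}$,
$$|(u\cdot u')\,Q(u,u')|\le(u\cdot u')^2+C\tau\sqrt d\quad\text{for all }u,u'. \tag{4}$$

Let $\Lambda(\rho,t)=\mathbb E_\rho e^{tdR^2}\ge1$ for $0\le t\le\frac14$. We differentiate in $\rho$ using (F2) and the identity
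$$\nabla p_X(u)=\beta\sqrt d\,p_X(u)\Big(\nabla H_X(u)-\int\nabla H_X\,p_X\Big).$$
This produces four terms of the form $\pm\beta^2d\,\mathbb E[e^{tdR^2}(v\cdot v')Q(v,v')]$. In each term, $v$ is either $u$ or a fresh draw from $p_X$, and $v'$ is either $u'$ or a fresh draw from $p_{X'}$.

The variable $v\cdot v'$ has the same law as $R$. Hölder's inequality, applied to each term of the exponential series, gives
$$\mathbb E[e^{tdR^2}(v\cdot v')^2]\le\mathbb E[e^{tdR^2}R^2].$$
The failure event of (4) contributes at most $e^{d/4-2d}$ to each expectation. Therefore
$$\partial_\rho\Lambda\le4\beta^2\partial_t\Lambda+o(d)\Lambda .$$

At $\rho=0$, rotation invariance makes $u$ and $u'$ independent and uniform, so $\Lambda(0,\frac14)\le\sqrt2$. Integrate along the line $t=\frac14-4\beta^2\rho$ up to $\rho_0=1/(32\beta^2)$. This gives
$$\mathbb E_{\rho_0}e^{dR^2/8}\le e^{o(d)}. \tag{5}$$

*Step 2: the overlap is still small when $\rho$ is close to one.* Let $q=\lceil\gamma d\rceil$, with $\gamma>0$ to be chosen. Since $R^{2q}\le(8q/(ed))^qe^{dR^2/8}$, (5) gives $\mathbb E_{\rho_0}R^{2q}\le(8\gamma)^q$ for large $d$.

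Apply (F2) to the entries of $\int u^{\otimes2q}p_X(u)$. It shows that $\mathbb E_\rho R^{2q}=\sum_j\pi_j\rho^j$ with $\pi_j\ge0$ and $\sum_j\pi_j\le1$. Define $\zeta\in(0,1)$ by $\rho_0^\zeta=1-\eta^2$. Jensen's inequality gives
$$\mathbb E_{1-\eta^2}R^{2q}\le(8\gamma)^{\zeta q}.$$
Choose $\gamma$ so that $(8\gamma)^\zeta\le e^{-3}\eta^2$. By Markov's inequality,
$$\Pr\nolimits_{1-\eta^2}(|R|>\eta)\le e^{-3\gamma d}. \tag{6}$$

*Step 3: exponentially many near-maximizers.* For $a\le\lceil e^{\gamma d}\rceil$, let $X^a=\sqrt{1-\eta^2}X+\eta Y^a$, with independent standard Gaussian $Y^a$. Draw $v_a\sim p_{X^a}$ independently. By (6), w.h.p. $|v_a\cdot v_{a'}|\le\eta$ for all $a\ne a'$.

Let $\epsilon=C\eta\log(3/\eta)$. Nonnegativity of relative entropy gives
$$\int H_X\,p_X\ge\frac1{\beta\sqrt d}\log\int e^{\beta\sqrt dH_X}.$$
Restrict the last integral to a cap of radius $\eta$ about the maximizer. This cap has measure at least $(\eta/3)^d$. Lemma A.1(a) then yields
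$$\mathbb EH_{X^a}(v_a)\ge\mathbb E\max H_X-\epsilon\sqrt d .$$
For fixed $u$, the centered variable $H_X(u)-H_{X^a}(u)$ has subgaussian norm at most $C\eta$. An $\eta$-net and Lemma A.1(a) give $\mathbb E\sup|H_X-H_{X^a}|\le\epsilon\sqrt d$.

Thus each nonnegative deficit $\max H_X-H_X(v_a)$ has mean at most $2\epsilon\sqrt d$. With probability at least $7/8$, at least half of the $v_a$ have deficit at most $32\epsilon\sqrt d$. Call these vectors *good*.

*Step 4: orthogonalization.* Put $\kappa=\gamma/(2\log(3/\eta))$, and let $V$ be any subspace of dimension less than $K$. Its unit ball is covered by $e^{\gamma d/2}$ balls of radius $\eta$. For large $d$, one of these balls contains the projections of at least $1/\eta$ good vectors. The mean of those vectors has squared norm at most $2\eta$. Each of them therefore has a projection onto $V$ of norm at most $\sqrt{2\eta}+2\eta\le4\sqrt\eta$.

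It follows that $V^\perp$ contains a unit vector within $8\sqrt\eta$ of a good vector. Choose $K$ orthonormal vectors greedily in this way. By Lemma A.1(a) and Markov's inequality, with probability at least $\frac12$,
$$\max H_X-S_K(c)\le C\sqrt\eta\log(3/\eta)\sqrt d .$$
The left side is $2$-Lipschitz in $X$. By (F1), its mean obeys the same bound up to an additive constant. Taking $\eta$ small in terms of $\delta$ completes the proof. ∎

**Lemma B.2 (Spread vectors).** *Let $D\le d$ with $D\to\infty$, let $\tau=o(D^{-1/2})$, and let $M\ge1$ satisfy $M^2n\log n=o(D^2)$. W.h.p., for all $c$ and $I$ with $\|c_I\|_\infty\le\tau\|c_I\|$ and $\|c\|\le M\|c_I\|$,*
$$h(c)\ge(1-o(1))W_D\|c_I\|.$$

*Proof.* We use only neurons supported on the first $D$ coordinates, and define $\psi$ and $S_K$ in dimension $D$. Fix $\delta>0$ and take $K=\lfloor\kappa D\rfloor$ from Lemma B.1.

Since $t=t_+-(-t)_+$, we have $\|\sum_ic_ix_i\|\le2h(c)$. The mean of $K$ orthonormal vectors has norm $K^{-1/2}$. Averaging the neurons that attain $S_K(\pm c)$ and using (2) gives
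$$h(c)\ge S_K(\pm c)\pm a_0\sum_ic_i-2h(c)/\sqrt K .$$
Adding the two inequalities yields
$$\big(1+2/\sqrt K\big)h(c)\ge\tfrac12\big(S_K(c)+S_K(-c)\big). \tag{7}$$

Fix an admissible pair $(c,I)$ with $\|c_I\|=1$. The summands outside $I$ are centered and independent of the rest. Jensen's inequality and Lemma B.1 give
$$\mathbb ES_K(\pm c)\ge\mathbb ES_K(\pm c_I)\ge W_D-\delta\sqrt D .$$
By (3) and (F1), both $S_K(\pm c)$ are at least $W_D-2\delta\sqrt D$, except with probability $2\exp(-\delta^2DK/(2M^2))$.

For each $I$, take a $1/n$-net within the set of such $c$. There are $e^{O(n\log n)}$ net points in total, so a union bound applies. W.h.p. the seminorm $h$ is $C\sqrt n$-Lipschitz, and hence passing from the net to all $c$ costs $o(1)$. Now use (7) and let $\delta\to0$. ∎

**Lemma B.3 (Arbitrary vectors).** *W.h.p., $h(c)\ge\sqrt d\,\|c\|/L^2$ for all $c$.*

*Proof.* Let $\|c\|=1$, and let $J$ index its $k=\lfloor d/L^2\rfloor$ largest coordinates in absolute value.

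Suppose first that $\|c_J\|<\frac12$. Apply Lemma B.2 with $I=J^c$, $\tau=2/\sqrt k$, $M=2$ and $D=\lfloor d/L^3\rfloor$. Its hypotheses follow from (A2), and it gives $h(c)\ge c_0\sqrt d/L^{3/2}$.

Suppose next that $\|c_J\|\ge\frac12$. Singular value bounds and a union bound show that w.h.p. every set $J'$ of at most $2k$ rows satisfies
$$\|X_{J'}X_{J'}^\top-dI\|\le\epsilon d,\qquad\epsilon=C/\sqrt L .$$
Put $w=X^\top c_J/\sqrt d$ and $e=Xw-\sqrt d\,c_J$. Let $J'$ consist of $J$ and the indices of the $k$ largest $|e_i|$ outside $J$. Then $\|w\|\le2$ and $\|e_{J'}\|\le\epsilon\sqrt d$. Outside $J'$ we have $|e_i|\le T:=\epsilon\sqrt{d/k}\le C\sqrt L$.

The function $\vartheta(t)=(t-T)_+-(-t-T)_+$ vanishes at $w\cdot x_i$ for $i\notin J'$. It also satisfies $|\vartheta(t)|\le|t|$ and $|\vartheta(t)-t|\le T$. Therefore
$$2(2+T)h(c)\ge\sum_ic_i\vartheta(w\cdot x_i)\ge\sqrt d\,\|c_J\|^2-\epsilon\sqrt d-T\sqrt k\ge\big(\tfrac14-2\epsilon\big)\sqrt d .$$
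Both cases give the claim for large $d$. ∎

**Proof of Theorem 4.1.** By Lemma B.3, $h$ is a norm. It is the support function of the compact convex set $\{(f(x_i))_i:f\in\mathcal F(1)\}$. The least path norm that fits $v$ is therefore
$$\frac1W\sup_{h(c)=W}c\cdot v .$$

Let $h(c)=W$. Lemma B.3 gives $\|c\|\le CL^2$. Put $\tau=(dL)^{-1/2}$ and $I=\{i:|c_i|\le\tau\}$. If $\|c_I\|\ge1$, then Lemma B.2 applies with $D=d$ and $M=CL^2$. So in every case $\|c_I\|\le1+o(1)$. The remaining coordinates satisfy
$$\|c_{I^c}\|_1\le\|c\|^2/\tau\le CL^{9/2}\sqrt d .$$
Thus $c\cdot v\le(1+o(1))\|v\|+CL^{9/2}\sqrt d\,\|v\|_\infty$. Dividing by $W$ proves the theorem. ∎

## Appendix C: Missing Proofs in Section 5

### C.1 Contraction with Constant One

For $0\le A\le2$, define
$$\mathcal F^\circ(A)=\{f\in\mathcal F(A\Gamma):\|f\|_{L^2}\le\Gamma^{3/4}\}.$$
Since $|\xi|\le2$, assumption (A1) gives
$$\mu(x):=\mathbb E[\xi_+\mid x]=\mathbb E[(-\xi)_+\mid x]\ge\sigma^2/4. \tag{8}$$

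Write $z=(x,\tilde y)$. Suppose that each map $\ell_z:\mathbb R\to\mathbb R$ is $4$-Lipschitz and vanishes at zero. Symmetrization and ordinary contraction give, for every sample size $k$,
$$\mathbb E\sup_{f\in\mathcal F(2\Gamma)}\Big|\sum_{i\le k}\big(\ell_{z_i}(f(x_i))-P\ell_z(f)\big)\Big|\le C\Gamma\sqrt{kd}\le C\sqrt{kn}. \tag{9}$$

**Lemma C.1.** *W.h.p., every $f\in\mathcal F(2\Gamma)$ with $P_n(-\xi f)_+\le\Gamma^{1/8}$ satisfies $\|f\|_{L^2}\le\Gamma^{3/4}$.*

*Proof.* By (9) and Markov's inequality, w.h.p. all such $f$ have $P(-\xi f)_+\le2\Gamma^{1/8}$. By (8), $\|f\|_{L^1}\le C\Gamma^{1/8}$. Since $\|f\|_{L^4}\le C\Gamma$, we obtain
$$\|f\|_{L^2}\le\|f\|_{L^1}^{1/3}\|f\|_{L^4}^{2/3}\le C\Gamma^{17/24}.\qquad∎$$

**Lemma C.2.** *Let $r(z)$ satisfy $|r|\le4$ and $\mathbb E[r^2\mid x]\le\nu^2$, where $\nu\le4$. Let each $\chi_z:\mathbb R\to[-2,2]$ be nondecreasing and $1$-Lipschitz, with $\chi_z(0)=0$. For every $\varepsilon>0$, with probability at least $1-e^{-c_0\varepsilon^2n}$,*
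$$\sup_{f\in\mathcal F^\circ(A)}(P_n-P)[r\chi_z(f)]\le A\nu+\varepsilon+o(1).$$
*The $o(1)$ term is deterministic and uniform in $r$, $\chi$ and $A$.*

*Proof.* By McDiarmid's inequality, it suffices to bound the expectation. Let $E(\chi)$ be $n$ times the expected supremum. Define $E(\mathrm{id})$ in the same way, with $\chi_z(t)=t$.

*Step 1: selectors.* Draw $n^2$ independent examples $z_j$ and independent Bernoulli variables $\delta_j$ of mean $\pi=1/n$. Put $\ell_f(z)=r(z)\chi_z(f(x))$ and $N=\sum_j\delta_j$. Define
$$E^*(\chi)=\mathbb E\sup_f\sum_{j\le n^2}(\delta_j-\pi)\ell_f(z_j).$$
The sum equals
$$\sum_j\delta_j\big(\ell_f(z_j)-P\ell_f\big)-\pi\sum_j\big(\ell_f(z_j)-P\ell_f\big)+(N-n)P\ell_f .$$
Given the selectors, the first term is a centered empirical sum of length $N$. Changing its length to $n$ adds or removes $|N-n|$ terms. Using (9), $\mathbb E|N-n|\le\sqrt n$ and $|P\ell_f|\le C\Gamma$, we obtain
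$$|E^*(\chi)-E(\chi)|\le Cn^{3/4}+C\sqrt n+C\sqrt n\,\Gamma=o(n).$$
The same estimate holds for the identity map.

*Step 2: contraction.* We show that $E^*(\chi)\le E^*(\mathrm{id})$ by changing one summand at a time. Condition on everything except $\delta_j$, and let $\Psi(f)$ be the sum of the other terms. Put $y_f=r(z_j)f(x_j)$. Then $\ell_f(z_j)=\tilde\chi(y_f)$ for a nondecreasing $1$-Lipschitz function $\tilde\chi$, whatever the sign of $r(z_j)$.

The expectation over $\delta_j$ is
$$\sup_{f,f'}\Big[\pi\Psi(f)+(1-\pi)\Psi(f')+\pi(1-\pi)\big(\tilde\chi(y_f)-\tilde\chi(y_{f'})\big)\Big].$$
If $y_f\ge y_{f'}$, replacing $\tilde\chi$ by the identity does not decrease the bracket. Otherwise the bracket is at most $\max(\Psi(f),\Psi(f'))$, which the identity version attains at $(f,f)$ or $(f',f')$. This proves the comparison.

*Step 3: the linear process.* Write $f$ as its affine projection plus $\sum_ja_j\psi_{\omega_j}$, where $\sum_j|a_j|\le A\Gamma$. The coefficient vector of the affine part has norm at most $\Gamma^{3/4}$. It contributes at most $C\Gamma^{3/4}\sqrt{nd}=o(n)$ to $E(\mathrm{id})$.

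The rest contributes at most $A\Gamma\sqrt n\,\mathbb E\sup|Z|$, where $Z$ is the process of Lemma A.1 with weights $r(z_i)/\sqrt n$. For every function $\phi$ of $x$, we have $\operatorname{Var}(r\phi)\le\nu^2P\phi^2$. Sudakov–Fernique, applied on $\mathbb S^d\times\{\pm1\}$, gives $\mathbb E\sup|Z^G|\le\nu W$. Lemma A.1(b) and $\Gamma W=\sqrt n$ now yield $E(\mathrm{id})\le n(A\nu+o(1))$. ∎

### C.2 Networks with Bounded Test Outputs

**Lemma C.3.** *There is a deterministic family $\mathcal C$ of functions $\mathbb R^d\to[-1,1]$, with $\log|\mathcal C|=o(n)$, that has the following property. If a sequence $f\in\mathcal F(2\Gamma)$ satisfies $P(|f|>2)\to0$, then*
$$\min_{F\in\mathcal C}\|\bar f-F\|_{L^2}\to0 .$$

*Proof.* Write $f=\sum_ja_j(w_j\cdot x+b_j)_+$, with unit vectors $(w_j,b_j)$ and $\sum_j|a_j|\le2\Gamma$. Put $M=\log^2\Gamma$ and $\Sigma=\sum_j|a_j|w_jw_j^\top$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $M/\Gamma$. Since $\operatorname{tr}\Sigma\le2\Gamma$,
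$$\dim V\le k:=\lfloor2\Gamma^2/M\rfloor .$$
Write $x=(x_V,x')$, and let $w_j'$ be the projection of $w_j$ onto $V^\perp$. For every unit $e\in V^\perp$, Cauchy–Schwarz gives
$$\sum_j|a_j||w_j\cdot e|\le\sqrt{2\Gamma\,e^\top\Sigma e}\le\Lambda:=\sqrt{2M}. \tag{10}$$
Thus $f$ is $\Lambda$-Lipschitz in $x'$.

*Step 1: smoothing.* Let $\eta=1/M$, and let $Y$ be standard Gaussian in $V^\perp$. Define
$$f_\eta(x)=\mathbb E_Yf\big(x_V,\sqrt{1-\eta^2}\,x'+\eta Y\big).$$
This function is smooth and $\Lambda$-Lipschitz in $x'$. Its Hermite expansion in $x'$ gives $\|f-f_\eta\|_{L^2}\le\eta\Lambda\to0$. Its Hessian in $x'$ is
$$\nabla^2f_\eta=(1-\eta^2)\sum_{j:\,w_j'\ne0}a_jq_j(x)\,w_j'w_j'^\top,$$
where $q_j(x)$ is the density at zero of the $j$-th preactivation under the randomness of $Y$.

We have $q_j\le1/(\eta\|w_j'\|)$, so (10) gives $\|\nabla^2f_\eta\|\le M\Lambda$ everywhere. Also, $Pq_j$ is the density of $N(b_j,\|w_j\|^2)$ at zero. This is at most $C$, because $\|w_j\|^2+b_j^2=1$.

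The neurons with $\|w_j'\|\ge\Gamma^{-2/3}$ contribute spectral norm at most $(M/\Gamma)\Gamma^{2/3}/\eta$. The others contribute at most $C\Gamma\cdot\Gamma^{-4/3}$ in expectation. Hence $P\|\nabla^2f_\eta\|\le CM^2\Gamma^{-1/3}$. Together with the uniform bound, this gives
$$\Lambda^4P\|\nabla^2f_\eta\|^4\to0. \tag{11}$$

*Step 2: the conditional variance vanishes.* Let $v(x_V)=\operatorname{Var}(f_\eta\mid x_V)$, and fix $\varepsilon>0$. Every Gaussian of variance at least $\varepsilon$ puts mass at least some $c_\varepsilon>0$ outside $[-3,3]$. Applying (F3) conditionally on $x_V$ and using (11), we get
$$P(|f_\eta|>3)\ge c_\varepsilon P(v\ge\varepsilon)-o(1).$$
The left side tends to zero by hypothesis and Step 1. So $v\to0$ in measure. It follows that $f-F_V\to0$ in measure, where
$$F_V=\mathbb E[f_\eta\mid x_V]=\mathbb E[f\mid x_V].$$

*Step 3: counting.* Choose $U\in\mathbb R^{k\times d}$ such that $U^\top U$ is the projection onto $V$. With $Y_0\sim N(0,1)$,
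$$F_V(x)=\sum_ja_j\,\mathbb E_{Y_0}(p_j\cdot Ux+b_j+t_jY_0)_+ ,$$
where $(p_j,b_j,t_j)=(Uw_j,b_j,\|w_j'\|)$ is a unit vector in $\mathbb R^{k+2}$. Each function multiplying $a_j$ has $L^2$ norm at most one.

Following Maurey, sample $N=\lceil\Gamma^2M\rceil$ terms independently. Choose term $j$ with probability $|a_j|/(2\Gamma)$, and the zero function with the remaining probability. Give the sampled terms coefficients $\pm2\Gamma/N$, with their original signs. The expected squared $L^2$ error is at most $4/M$, so some outcome achieves this bound.

Round $U$ in spectral norm, and each sampled unit vector, to fixed nets of precision $\Gamma^{-2}$. This adds an $L^2$ error of at most $C/\Gamma$. The logarithm of the number of possible outcomes is at most
$$C\big(kd+N(k+2)\big)\log\Gamma\le\frac{Cn}{\log\Gamma}+C\Gamma^4\log\Gamma=o(n),$$
because $\Gamma^4\le Cn/L^{12}$. Let $\mathcal C$ consist of the clipped outcomes. For bounded functions, convergence in measure implies convergence in $L^2$, which proves the claim. ∎

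### C.3 Fitting Noise at the Minimum Price Is Benign

**Lemma C.4.** *Let $s\in[0,1]$ be deterministic. Let $f$ be a data-dependent network with path norm at most $(s\sigma+o(1))\Gamma$. Suppose that one of the following holds:*

- *(i) $\|f-(g+s\xi)\|_n\to0$;*
- *(ii) $s=1$, the labels are $\pm1$, and $\tilde y_if(x_i)\ge1$ for all $i$.*

*Then $\|\bar f-g\|_{L^2}\to0$ and $P(|f-g|>\varepsilon)\to0$ for every $\varepsilon>0$, in probability.*

*Proof.* In case (ii), $|g|=\sqrt{1-\sigma^2}<1$, so $\xi$ has the sign of $\tilde y$. Hence $P_n(-\xi f)_+=O(1)$ in both cases. By Lemma C.1, w.h.p. $f\in\mathcal F^\circ(A)$ for a deterministic $A=s\sigma+o(1)$.

*Step 1: the test outputs are bounded.* Let $\chi_z$ clip to $[-2,1]$ when $\xi>0$, and to $[-1,2]$ otherwise. Since $g+s\xi\in[-1,1]$, both hypotheses imply
$$\|\chi_z(f)-(g+s\xi)\|_n\to0,\qquad\|\bar f-(g+s\xi)\|_n\to0. \tag{12}$$
Therefore $P_n[\xi\chi_z(f)]=s\sigma^2+o(1)$. On the population, conditioning on $x$ gives
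$$P[\xi\chi_z(f)]=-P\big[\mu(x)\min\{(|f|-1)_+,1\}\big].$$
Lemma C.2 with $r=\xi$ bounds the difference of these two quantities by $s\sigma^2+o(1)$. With (8), we conclude that
$$P\min\{(|f|-1)_+,1\}\to0. \tag{13}$$
Lemma C.3 now provides a data-dependent $F\in\mathcal C$ with $\|\bar f-F\|_{L^2}\to0$.

*Step 2: identifying $F$.* Fix $t\in(0,1)$ and put $r_F=\xi+t(g-F)$. Then $|r_F|\le4$ and $\mathbb E[r_F^2\mid x]\le\sigma^2+4t^2$.

Apply Lemma C.2 with clipping to $[-1,1]$, and take a union bound over the $e^{o(n)}$ members of $\mathcal C$. This gives
$$(P_n-P)[r_F\bar f]\le s\sigma\sqrt{\sigma^2+4t^2}+o(1)\le s\sigma^2+2t^2+o(1). \tag{14}$$
By (12), Hoeffding's inequality and the same union bound,
$$P_n[r_F\bar f]=P[r_F(g+s\xi)]+o(1)=s\sigma^2+tP[(g-F)g]+o(1).$$
On the population,
$$P[r_F\bar f]=tP[(g-F)F]+o(1).$$
Substituting into (14) gives $\|g-F\|_{L^2}^2\le2t+o(1)$. Since $t$ is arbitrary, $\|\bar f-g\|_{L^2}\to0$. The claim for the unclipped function follows from (13). ∎

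### C.4 Proof of Theorem 5.1

Put $\ell=\lambda^2\Gamma/n$ and $A(\theta)=\|\theta-\theta(0)\|^2/(2\Gamma)$. Dividing (1) by $n$ gives
$$\mathcal L(\theta)=\tfrac12\|f(\theta,\cdot)-\tilde y\|_n^2+\ell A(\theta).$$
Write $\hat A=A(\hat\theta_\lambda)$ and $\alpha=1-s=\min(1,\ell/\sigma)$.

*Comparison networks.* For deterministic $t\in[0,1]$, let $v_i=g(x_i)+t\xi_i-f_0(x_i)$. By (A3), $\|v\|\le(t\sigma+o(1))\sqrt n$. Gaussian tails give $\|v\|_\infty\le C\sqrt L(1+B_0)$ w.h.p.

Fit $v$ using Theorem 4.1, and add $f_0$. Since $L^5(1+B_0)=o(\Gamma)$, the result has path norm at most $(t\sigma+o(1))\Gamma$. By Section 3.1 and (A4), there is a parameter $\theta^t$ of width $m$ with
$$f(\theta^t,x_i)=g(x_i)+t\xi_i,\qquad A(\theta^t)\le t\sigma+o(1). \tag{15}$$

Comparison with the interpolant $\theta^1$ gives $\hat A\le\sigma+o(1)$. By (A4), $f$ then has path norm at most $(\hat A+o(1))\Gamma$.

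Whenever $\|f\|_n=O(1)$, Lemma C.1 applies to $f$. Lemma C.2, used on a fine grid of values of $A$, then gives
$$P_n[\xi\bar f]=(P_n-P)[\xi\bar f]\le\sigma\hat A+o(1). \tag{16}$$

By passing to subsequences, we may assume that $\ell$ converges in $[0,\infty]$.

*Case 1: $\ell\to0$.* Here $s\to1$. Comparison with $\theta^1$ gives $\|f-\tilde y\|_n\to0$; for $\lambda=0$ this holds by definition. So claim 2 holds, and $\hat A\le s\sigma+o(1)$.

*Case 2: $\ell$ is bounded away from zero.* We first show that
$$\mathcal L(\hat\theta_\lambda)\le\alpha\sigma^2-\tfrac12\alpha^2\sigma^2+o(1). \tag{17}$$
If $\ell$ is bounded, compare with $\theta^s$ and use $\ell s=\alpha\sigma s$. If $\ell\to\infty$, then eventually $\alpha=1$. In that case, compare with a width-$m$ network that agrees with $f_0$ on the sample. Its objective is at most
$$\tfrac12\|f_0-\tilde y\|_n^2+\frac{\lambda^2}n\big(2B_0+\|\theta(0)\|^2\big)=\tfrac12\sigma^2+o(1).$$
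This proves (17). In particular $\|f\|_n=O(1)$, so (16) holds.

Let $e=\tilde y-\bar f$. Since $|\tilde y|\le1$, we have $\|f-\tilde y\|_n^2\ge\|f-\bar f\|_n^2+\|e\|_n^2$. By (16), $P_n[\xi e]\ge\sigma^2-\sigma\hat A-o(1)$. Expanding $\|e-\alpha\xi\|_n^2$ gives
$$\mathcal L(\hat\theta_\lambda)\ge\tfrac12\|f-\bar f\|_n^2+\tfrac12\|e-\alpha\xi\|_n^2+(\ell-\alpha\sigma)\hat A+\alpha\sigma^2-\tfrac12\alpha^2\sigma^2-o(1).$$
As $\ell\ge\alpha\sigma$, comparison with (17) shows that the first two terms vanish. This is claim 2.

The loss term in $\mathcal L$ is therefore $\frac12\alpha^2\sigma^2+o(1)$. Then (17) gives
$$\ell\hat A\le\alpha s\sigma^2+o(1)\le\ell s\sigma+o(1),$$
so again $\hat A\le s\sigma+o(1)$.

*Conclusion.* In both cases, claim 2 and (16) give $s\sigma^2\le\sigma\hat A+o(1)$. This proves claim 3. Claim 1 follows from Lemma C.4(i). ∎

### C.5 Proof of Theorem 5.2

The interpolant $\theta^1$ in (15) satisfies the margin constraints and has $\frac12\|\theta^1\|^2\le(\sigma+o(1))\Gamma$. A maximum-margin network therefore has path norm at most $(\sigma+o(1))\Gamma$. Lemma C.4(ii) gives $\|\bar f-g\|_{L^2}\to0$. For the RDI network, Theorem 5.1 gives the same conclusion.

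Since $g=(1-2p)y$, a wrong sign implies $|\bar f-g|\ge1-2p$. Hence
$$\Pr_x[\operatorname{sgn}f(x)\ne y(x)]\le\frac{\|\bar f-g\|_{L^2}^2}{(1-2p)^2}\to0.\qquad∎$$
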